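\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathcal{R}}
\def\U{\mathcal{U}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{A Logarithmic--Exponential Dichotomy for Independent Learning of Nash Equilibrium Policies in $n$-Player Stochastic Games with Unknown Independent Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
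We consider $n$-player stochastic games in which each player controls an unknown Markov chain, independent of the others, and sees only its own states, actions and rewards. For general rewards, finding an $\epsilon$-Nash equilibrium ($\epsilon$-NE) takes a number of stages exponential in $n$. Two-player zero-sum games and identical-interest games avoid this barrier by restricting the set of reward vectors that can occur. We determine which restrictions of this kind make learning scalable. The answer is given by the \emph{fat-shattering dimension} $d$ of that set: the largest number of players whose rewards can be made high or low in every pattern, by a margin of order $\epsilon$. We give a payoff-based rule, with no messages and no shared randomness, whose last iterate is a stationary $\epsilon$-NE after $\exp(\poly(d,\ln N,1/\epsilon))\ln n$ stages, where $N$ measures the size of one player's chain. The reward vector may depend on the joint state and action in an arbitrary way. Conversely, for every set of reward vectors, even a centralized learner needs a number of stages exponential in the dimension. Every family of preferences over a common outcome therefore falls into one of two cases: $O(\ln n)$ stages of independent learning suffice at every fixed accuracy, or $2^{\Omega(n)}$ stages are necessary at some fixed accuracy. The logarithmic bound covers general-sum games among a few large teams, competition for a channel of bounded capacity, and single-peaked preferences over a common variable.
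\end{abstract}

\section{Introduction}

A learning rule for a game with many players has to meet three requirements. Each player should be able to run it from its own observations (\emph{independence}). Play should settle at a Nash equilibrium (\emph{convergence}). The time this takes should grow slowly with the number of players (\emph{scalability}). Qin and Etesami \cite{QE} pursue this program for stochastic games in which the players control independent, unknown Markov chains and interact through their rewards. For arbitrary rewards they bound an averaged Nikaido--Isoda gap. This is a regret guarantee, and it does not imply that any iterate is an approximate equilibrium. Their convergence theorem needs variational stability and has no rate. They close by asking which classes, other than zero-sum and identical-interest games, can be learned efficiently.

Some restriction is unavoidable, since even static games with two actions per player require $2^{\Omega(n)}$ payoff queries at constant accuracy \cite{Rub}. The two classical classes restrict the same object, namely the set $\R\subseteq[0,1]^n$ of reward vectors that can occur. Neither says anything about how the reward vector depends on states and actions. We therefore ask: \emph{for which sets $\R$ can independent learners quickly reach an $\epsilon$-NE in every game whose reward vectors lie in $\R$, or are lotteries over $\R$?}

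We show that the answer depends on how many players can have their rewards raised or lowered independently of one another. This number is the fat-shattering dimension of $\R$. It is bounded, regardless of $n$, in each of the following examples, and each player may in addition have a known private reward that depends on its own state and action.

\smallskip\noindent
{\bf I) Access to a Shared Wireless Channel:} Each user has a private queue and selects a transmission power, as in \cite{Alt,QE}. Its reward is the probability that its packet is decoded, plus a private term for energy and delay. The receiver decodes a bounded number of packets per slot. Which packets these are is an arbitrary, unknown function of all queues and powers.

\smallskip\noindent
{\bf II) Households on a Common Grid:} Each household manages its own storage and also cares about one operating variable of the grid, such as its frequency. This variable is an arbitrary function of all states and actions. The households have single-peaked preferences over it, which may all be different and need not be continuous.

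\smallskip\noindent
{\bf III) Competing Teams:} A large population of robots is divided among a few operators. Robots with the same operator share a reward. The operators' rewards are arbitrary and unrelated to each other.

\smallskip
These games need not have a potential or a variationally stable equilibrium. Nor are the players negligible: any one of them may be able to change the outcome drastically at some profile.

\subsection{Background and Related Work}

Equilibria of games with independent chains were shown to exist in \cite{Alt}. Etesami \cite{Et24} gave learning algorithms based on occupancy measures, \cite{QE} extended them to unknown transitions, and \cite{Et26} removed the need for synchronized episodes. For arbitrary rewards, the finite-time guarantees in these works are of the no-regret or coarse correlated type. Finite-time convergence to equilibrium with decoupled dynamics is known for potential games \cite{JK}. Beyond such classes, standard gradient methods can fail even for two teams with opposite interests \cite{KPV}.

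Regret testing \cite{FY,GL} and trial-and-error learning \cite{You} reach equilibria of broad classes of static games from payoffs alone. They amount to a random search of the joint strategy space, and no uncoupled dynamics can avoid time exponential in $n$ in general \cite{BR}. Fast algorithms for large games usually assume that every player has small influence at every profile \cite{KM}. Under that assumption, \cite{GMW} gives uncoupled dynamics that use logarithmically many queries and reach accuracy close to $1/8$ in binary-action games. We make no assumption on individual influence, and we reach every accuracy.

Our proof draws on several known ideas. That few independent players can be pivotal for an outcome with finitely many values is due to \cite{FLP,AS}. We prove a version governed by the fat-shattering dimension \cite{ABCH}, using the entropy bound of \cite{MV}. We then make it uniform over a neighborhood of profiles by random restrictions, a standard tool for Boolean functions \cite{OD}. Sampling an equilibrium to make it sparse comes from \cite{LMM,BBP}. Our rule combines the satisfied and unsatisfied states of \cite{FY,You} with the growing strategy sets of the double oracle method \cite{MGB}. Shattering dimensions are used in \cite{AADDF} to control infinite \emph{action} sets, whereas here it is the set of \emph{players} that is shattered.

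\subsection{Contributions and Organization}

\begin{itemize}
\item We give a payoff-based rule whose last iterate is a stationary $\epsilon$-NE after $\exp(\poly(d,\ln N,1/\epsilon))\ln n$ stages (Theorem \ref{thm:main}). The number of policy updates does not depend on $n$ at all. The only coordination is a common clock.
\item For \emph{every} set $\R$, exponential dependence on its dimension and logarithmic dependence on $n$ are necessary, even for a centralized learner (Theorem \ref{thm:lower}). This gives the dichotomy in the title (Corollary \ref{cor:dichotomy}).
\item When observations are pooled, an exponent linear in $d$ suffices (Theorem \ref{thm:pooled}). In that setting, polynomially many samples are enough exactly when the dimension is $O(\ln n)$ at every scale.
\end{itemize}

Section \ref{sec:model} describes the model, and Section \ref{sec:dual} collects the basic estimates. Section \ref{sec:alg}{} presents the algorithm and Section \ref{sec:conv} proves its convergence. Section \ref{sec:lower} contains the lower bounds and the dichotomy. Section \ref{sec:concl} discusses limitations. The lemmas are proved in Appendices A and B.

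\section{Problem Formulation}\label{sec:model}

Player $i\in[n]$ has a finite state set $S_i$, a finite action set $A_i$, an unknown transition kernel $P_i$, and a reward function $r_i$. We write $Z_i=S_i\times A_i$, $z_i=(s_i,a_i)$ and $z=(z_1,\dots,z_n)$. At each stage, player $i$ sees $s_i$, chooses $a_i$, and then sees the number $r_i(z)$. It observes nothing else. A stationary policy $\pi_i$ maps each local state to a distribution on $A_i$, and induces a transition matrix $P_i^{\pi_i}$ on $S_i$. The first three assumptions are those of \cite{QE}.

\begin{assumption}\label{a:ind}
The joint transition kernel is $\prod_iP_i(s_i'|s_i,a_i)$.
\end{assumption}
\begin{assumption}\label{a:mix}
For all $i$, all $\pi_i$, and all distributions $\nu,\nu'$ on $S_i$, we have $\|(\nu-\nu')P_i^{\pi_i}\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$.
\end{assumption}
\begin{assumption}\label{a:cov}
There is $\alpha>0$ with $\sum_{a_i}P_i(s_i'|s_i,a_i)>\alpha$ for all $i,s_i,s_i'$.
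\end{assumption}

Let $V_i(\pi)$ be the expected long-run average reward of player $i$ under a stationary profile $\pi$. The profile is an \emph{$\epsilon$-NE} if $V_i(\pi)\ge V_i(\pi_i',\pi_{-i})-\epsilon$ for every player $i$ and every stationary $\pi_i'$.

Now fix a nonempty set $\R\subseteq[0,1]^n$.

\begin{assumption}\label{a:rew}
We have $r_i(z)=c_i(z_i)+g_i(z)$, where $c_i:Z_i\to[0,1]$ is known to player $i$, and $(g_1(z),\dots,g_n(z))\in\conv(\R)$ for every $z$.
\end{assumption}

The players know neither $g$ nor $\R$. When $c_i=0$, their observations are exactly those of \cite{QE}, and $\R=[0,1]^n$ gives arbitrary rewards. The convex hull allows for random outcomes.

\begin{definition}
A set $I\subseteq[n]$ is \emph{$t$-shattered} by $\R$ if there are levels $(h_i)_{i\in I}$ with the following property. For every $I'\subseteq I$, some $w\in\R$ has $w_i\ge h_i+t$ on $I'$ and $w_i\le h_i-t$ on $I\setminus I'$. The largest size of such a set is $\fat_t(\R)$.
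\end{definition}

\begin{proposition}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $\sum_iw_i\le R$ for all $w\in\R$, then $\fat_t(\R)\le R/(2t)$.
\item[(ii)] If $\R=\{(u_1(y),\dots,u_n(y)):y\in\mathbb R\}$ with every $u_i$ quasi-concave, then $\fat_t(\R)\le2$.
\item[(iii)] If the players form $R$ teams and each $w\in\R$ is constant on each team, then $\fat_t(\R)\le R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $I$ be $t$-shattered. (i) Each level is at least $t$, so the all-high pattern gives $2t|I|\le R$. (ii) The sets $\{u_i\ge h_i+t\}$ are intervals. They produce at most $2|I|+1$ patterns, so $2^{|I|}\le2|I|+1$. (iii) If teammates $i,j$ were both in $I$, the two mixed patterns would force both $h_i<h_j$ and $h_j<h_i$.
\end{proof}

Throughout, $\epsilon,\gamma\in(0,1)$ are the accuracy and the failure probability. The integer $N\ge2$ is an upper bound on all $|Z_i|$ and on $\tau$, $1/\alpha$ and $1/\epsilon$. It does not involve $n$. The integer $d\ge1$ is an upper bound on $\fat_{c_0\epsilon}(\R)$, where $c_0>0$ is an absolute constant fixed in Section \ref{sec:dual}. The players share a clock and know $n,N,d,\epsilon,\gamma$. They need no identities.

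\section{A Dual Formulation and Preliminaries}\label{sec:dual}

\subsection{Occupancy Measures}

For a kernel $P$ on $Z_i$, let $X_i(P)$ be the polytope of distributions $\rho_i$ on $Z_i$ such that
\[
\sum_a\rho_i(s',a)=\sum_{s,a}\rho_i(s,a)P(s'|s,a)\qquad\text{for all }s'.
\]
Its points are the stationary state--action distributions, or \emph{occupancy measures}, of stationary policies. A point $\rho_i$ induces the policy $\pi_i(a|s)\propto\rho_i(s,a)$.

For any profile $\rho=(\rho_1,\dots,\rho_n)$ of distributions, feasible or not, define vectors indexed by $Z_i$:
\[
\bar g_i(\rho)(z_i)=\sum_{z_{-i}}g_i(z)\prod_{j\ne i}\rho_j(z_j),\qquad v_i(\rho)=c_i+\bar g_i(\rho).
\]
They are affine in each $\rho_j$ and do not depend on $\rho_i$. If $\rho$ is the occupancy profile of $\pi$, then $V_i(\pi)=\la\rho_i,v_i(\rho)\ra$ \cite{Et24,QE}.

\subsection{Estimation in Logarithmic Time}

\begin{lemma}\label{lem:model}
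Let $\zeta\in(0,1)$. After $\poly(N/\zeta)\ln(4n/\gamma)$ stages of uniformly random play, the players have empirical kernels $\hat P_i$ for which the following holds with probability at least $1-\gamma/4$. For every $i$ and every stationary policy, each occupancy measure of that policy under $\hat P_i$ is within $\ell_1$-distance $\zeta$ of its occupancy measure under $P_i$.
\end{lemma}

Next, suppose that the players hold stationary policies whose occupancy measures are at least $\beta$ in every coordinate. Given $\kappa,\delta\in(0,1)$, an \emph{episode} proceeds as follows. The players wait $\lceil N\ln(n/\delta)\rceil$ stages. They then record one stage in every $1+\lceil N\ln(4/\beta)\rceil$, until they have
\[
M=\lceil24\beta^{-2}\kappa^{-2}\ln(4nN/\delta)\rceil
\]
records. Player $i$ sets $\hat v_i(z_i)$ to its average reward over the records in which its own pair was $z_i$, and to $0$ if there are none. The episode is \emph{accurate} if $\|\hat v_i-v_i(\rho)\|_\infty\le\kappa$ for all $i$. In an \emph{ideal} episode, the states at the end of the wait are drawn afresh from their stationary distributions.

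\begin{lemma}\label{lem:episode}
Whatever the past, the records of an episode can be coupled with those of an ideal episode so that they agree with probability at least $1-\delta$. An ideal episode is accurate with probability at least $1-\delta$.
\end{lemma}

\subsection{Shattering Limits Influence}

The theorem of Mendelson and Vershynin \cite[Theorem 1]{MV} provides absolute constants $c_1>0$ and $C_1\ge1$ with the following property. For every probability measure $\mu$ on $[n]$ and every $t\in(0,1)$, a subset of $\R$ that is $t$-separated in $L_2(\mu)$ has at most $(2/t)^{C_1\fat_{c_1t}(\R)}$ elements. We put
\[
c_0=\frac{c_1}{480},\qquad\theta=\frac\epsilon6,\qquad\eta=\frac\theta{40},\qquad D=\Big\lceil\frac{C_1d\ln(4/\eta)}{\eta}\Big\rceil .
\]
The next lemma is the only place in the upper bounds where the dimension is used.

\begin{lemma}\label{lem:key}
Let $\rho_i,y_i,y_i'$ be distributions on $Z_i$, and let $\lambda_i\in[0,1]$ satisfy $\rho_i\ge\frac{\lambda_i}2(y_i+y_i')$ coordinatewise, for all $i$. Then
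\[
\sum_{i=1}^n\lambda_i\big(\la y_i-y_i',\bar g_i(\rho)\ra-2\eta\big)\le2D .
\]
\end{lemma}

Thus, at any one profile, few players can move their own coupled reward by much. This does not yet give a learning rule, because when those players react, others become pivotal. We need a search that stays close to one base profile, and a proof that few players are pivotal \emph{anywhere} near that profile.

\section{A Learning Algorithm for $\epsilon$-NE Policies}\label{sec:alg}

We use the following parameters, none of which depends on $n$:
\begin{gather*}
\beta=\frac{\theta}{2N^3},\qquad\Lambda=\Big\lceil\frac{2D}{\theta^2}\Big\rceil,\qquad m=60\Lambda,\qquad n_0=\Big\lceil\frac{2D}{\beta\eta}\Big(\frac2\beta\Big)^m\Big\rceil,\\
L=\Big\lceil\frac{\ln(8n_0N)}{\eta^2}\Big\rceil,\qquad k=2L\Lambda,\qquad\zeta=\frac{\beta\eta}{k}.
\end{gather*}
Here $\Lambda$ will bound the total departure from the base profile, and $n_0$ will bound the number of players that matter near it.

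\subsection{Lists and Losses}

Player $i$ first obtains $\hat P_i$ from Lemma \ref{lem:model} and puts $\hat X_i=X_i(\hat P_i)$. It fixes a maximizer $b_i$ of $\la\cdot,c_i\ra$ over $\hat X_i$, and an occupancy measure $e_i\in\hat X_i$ of the uniform policy.

An \emph{item} is either a point $y\in\hat X_i$ or the \emph{default} item $*$, which stands for $b_i$. Under a payoff vector $v$, the \emph{score} of $y$ is $\la y,v\ra$ and the score of $*$ is $\la b_i,v\ra+\theta$. The default thus carries a small bonus. The \emph{loss} of an item is the best score of any item minus its own score. It is $2$-Lipschitz in $v$ for the sup norm.

A \emph{list} $\omega_i$ is a sequence of $L$ items. Its loss is the largest loss of its entries. Its \emph{weight} $t_i$ is the fraction of its entries other than $*$. With $\bar\omega_i\in\hat X_i$ denoting the average of the entries, playing the list means using the stationary policy induced by
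\[
\hat\rho_i(\omega_i)=\theta b_i+\theta e_i+(1-2\theta)\bar\omega_i .
\]
Let $\rho_i(\omega_i)$ be the true occupancy measure of this policy, and write $v_i(\omega)$ and $\bar g_i(\omega)$ for the resulting vectors. The \emph{base profile} $\rho^0$ consists of the true occupancy measures of the all-default lists. Using the true measures here keeps the model errors of the $n$ players from accumulating.

From now on, all lemmas are stated on the event of Lemma \ref{lem:model}.

\begin{lemma}\label{lem:lists}
\begin{enumerate}
\item[(a)] Every list satisfies $\rho_i(\omega_i)\ge\theta b_i+(1-2\theta)\bar\omega_i+\beta\mathbf 1$.
\item[(b)] If each $\omega_i$ has loss at most $18\eta$ under $v_i(\omega)$, then the policies played form an $\epsilon$-NE.
\item[(c)] Let $\rho$ be any profile of distributions. Suppose that each $i$ in a set $I$ has $t_i\in[0,1]$ and $y_i\in\hat X_i$ with $\rho_i\ge\theta b_i+(1-2\theta)t_iy_i$ and $\la y_i-b_i,v_i(\rho)\ra\ge22\eta$. Then $\sum_{i\in I}t_i\le\Lambda$. In particular, at any list profile $\omega$, the players whose loss under $v_i(\omega)$ is at most $18\eta$ have total weight at most $\Lambda$.
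\end{enumerate}
\end{lemma}

\subsection{Waking and Experimenting}

Time is divided into $E$ \emph{epochs} of $H+1$ episodes each. A player stays \emph{asleep}, and keeps its list, until it finds that list unsatisfactory. Once \emph{awake}, it collects best responses in a \emph{repertoire} $Q_i$ and occasionally tries them. At the end of an epoch, everyone falls asleep with the list it played last. The remaining parameters, also independent of $n$, are
\begin{gather*}
n_1=n_0+L\Lambda,\qquad L_0=\Big\lceil\frac{\ln(2N)}{\eta^2}\Big\rceil,\qquad G=(n_1N+1)^{mL_0},\qquad B=n_1(G+1)+1,\\
q=\frac1{32B^3Gn_0^2L^2},\qquad p=\frac12\Big(\frac qG\Big)^k,\qquad H=\frac{4B^3}p,\qquad E=\Big\lceil\frac4p\ln\frac4\gamma\Big\rceil,\\
\kappa=\frac\eta{4E},\qquad\delta=\frac\gamma{4E(H+1)}.
\end{gather*}
The tolerance in epoch $\ell$ is $\xi_\ell=16\eta+4\kappa\ell\le17\eta$.

\begin{algorithm}[h]
\caption{Regret Testing with a Repertoire, for Player $i$}\label{alg:main}
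Estimate $\hat P_i$, compute $b_i$ and $e_i$, and set $\omega_i=(*,\dots,*)$.

{\bf For} each epoch $\ell=1,\dots,E$: fall asleep and set $Q_i=\emptyset$.

\quad{\bf For} each episode $h=0,\dots,H$:
\begin{enumerate}
\item If awake, draw a new list $\omega_i$ with independent entries. Each entry is a uniform element of $Q_i$ with probability $q$, and is $*$ otherwise. If $Q_i=\emptyset$, all entries are $*$.
\item Play $\omega_i$ for one episode and compute $\hat v_i$.
\item If awake, and every item of $Q_i\cup\{*\}$ has loss above $10\eta$ under $\hat v_i$, add to $Q_i$ a maximizer of $\la\cdot,\hat v_i\ra$ over $\hat X_i$, with ties broken by a fixed rule.
\item If asleep, and $\omega_i$ has loss above $\xi_\ell$ under $\hat v_i$, wake up.
\end{enumerate}
Keep the last policy from then on.
\end{algorithm}

\section{Last-Iterate Convergence in Logarithmic Time}\label{sec:conv}

\begin{theorem}\label{thm:main}
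Let Assumptions \ref{a:ind}--\ref{a:rew} hold with $\fat_{c_0\epsilon}(\R)\le d$, and let every player follow Algorithm \ref{alg:main}. The algorithm ends after at most
\[
\exp\!\big(O(d^4\epsilon^{-17}\ln^3N)\big)\,\ln^3\!\frac4\gamma\;\ln\frac{4n}\gamma
\]
stages. With probability at least $1-\gamma$, the final policies form a stationary $\epsilon$-NE.
\end{theorem}

\begin{proof}
We use three lemmas, proved in Appendix B. Call a list profile \emph{light} if its total weight is at most $5\Lambda$. Let $\osc(v)$ be the largest entry of $v$ minus the smallest. The first lemma shows that one small set of players accounts for all light profiles at once.

\begin{lemma}\label{lem:junta}
\begin{enumerate}
\item[(a)] There is a set $J$ of at most $n_0$ players such that $\osc(\bar g_i(\omega))\le5\eta$ for every $i\notin J$ and every light $\omega$.
\item[(b)] Fix a player $i$ and a set $F$ of at most $n_1$ players. The vectors $v_i(\omega)$, over all light $\omega$ with zero weight outside $F$, can be covered by $G$ sup-norm balls of radius $2\eta$.
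\end{enumerate}
\end{lemma}

The second lemma supplies a target that the random search has a chance of hitting.

\begin{lemma}\label{lem:target}
Let $C$ be a set of at most $n_0$ players with finite sets $Q_i\subseteq\hat X_i$, and fix the lists of all other players. There are lists $(\omega_i)_{i\in C}$ over $Q_i\cup\{*\}$ with two properties. They contain at most $k$ non-default entries in total. For each $i\in C$, every entry of $\omega_i$ scores within $4\eta$ of the best item of $Q_i\cup\{*\}$ under $v_i(\omega)$.
\end{lemma}

The third lets the players stop together at a fixed time without communicating.

\begin{lemma}\label{lem:jump}
If a time-homogeneous Markov chain $Y_1,Y_2,\dots$ on a countable space changes state at most $B$ times almost surely, then $\P(Y_{H+1}\ne Y_H)\le B^3/H$.
\end{lemma}

Condition on kernel estimates that satisfy Lemma \ref{lem:model}. By Lemma \ref{lem:lists}(a), Lemma \ref{lem:episode} applies to every episode. At a cost of $\gamma/4$ in probability, we may take all episodes to be ideal. Call epoch $\ell$ \emph{successful} if its last episode is accurate and every list played in that episode has estimated loss at most $\xi_\ell$. We show that each epoch is successful with probability at least $p/4$, whatever lists the players hold when it begins.

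\smallskip\noindent\emph{Step 1: a Markov chain.} Say that an episode \emph{fails} if it is inaccurate, or if the awake players draw more than $2k$ non-default entries in total. For $h\ge1$, let $Y_h=\dagger$ if one of the episodes $0,\dots,h-1$ of the epoch has failed. Otherwise, let $Y_h$ consist of the set of awake players and their repertoires before episode $h$. Sleeping players hold their initial lists, awake players draw new ones, and the tolerance is fixed. So $(Y_h)$ is a time-homogeneous Markov chain, which we may continue beyond the end of the epoch. Its state space is countable because the estimates take finitely many values.

\smallskip\noindent\emph{Step 2: the chain changes at most $B$ times.} Suppose that $Y_1\ne\dagger$. Let $J'$ be the set of players with positive weight that are still asleep after episode $0$. Their true losses in that episode were at most $\xi_\ell+2\kappa\le18\eta$. By Lemma \ref{lem:lists}(c), their total weight is at most $\Lambda$, and hence $|J'|\le L\Lambda$. Every later episode that does not fail therefore has total weight at most $\Lambda+2k/L=5\Lambda$, so it is light.

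In such an episode, let $i\notin J$ and $y\in\hat X_i$. The choice of $b_i$ and Lemma \ref{lem:junta}(a) give
\begin{equation}\label{eq:outsider}
\la y-b_i,\hat v_i\ra\le\la y-b_i,c_i\ra+5\eta+2\kappa<\theta .
\end{equation}
So $*$ has estimated loss zero. Consequently, until the first failure, only players in $J$ add items, and after episode $0$ only players in $J\cup J'$ wake up or have positive weight. Note that $|J\cup J'|\le n_1$.

Suppose that player $i$ adds an item under the estimate $\hat v$, and later adds another under $\hat v'$. The first item has loss zero under $\hat v$ and loss above $10\eta$ under $\hat v'$. Hence $\|\hat v-\hat v'\|_\infty>5\eta$, and the two true payoff vectors are more than $4\eta$ apart. Lemma \ref{lem:junta}(b) now gives $|Q_i|\le G$. In total there are at most $n_1$ awakenings after episode $0$, at most $n_0G$ additions, and one move to $\dagger$. This is at most $B$ changes.

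\smallskip\noindent\emph{Step 3: failure is unlikely.} While $Y_h\ne\dagger$, at most $n_0L$ entries are drawn at random. More than $2k$ of them are non-default with probability at most $(n_0Lq)^{2k}$, and
\[
H(n_0Lq)^{2k}=8B^3\,(Gn_0^2L^2q)^k\le\tfrac14 .
\]
Also $(H+1)\delta\le1/4$. Hence $\P(Y_H\ne\dagger)\ge1/2$.

\smallskip\noindent\emph{Step 4: the last episode.} Given $Y_H\ne\dagger$, apply Lemma \ref{lem:target} to the set $C\subseteq J$ of awake players with nonempty repertoires. The lists of all other players in episode $H$ are already determined. The target lists are drawn with probability at least $(q/G)^k(1-q)^{n_0L}\ge p$. By Lemma \ref{lem:jump},
\[
\P\big(Y_H\ne\dagger,\ \text{the target is drawn},\ Y_{H+1}=Y_H\big)\ \ge\ \frac p2-\frac{B^3}H\ =\ \frac p4 .
\]
On this event, episode $H$ is accurate, nobody wakes up, and nobody adds an item. Each sleeping player therefore has estimated loss at most $\xi_\ell$. Each awake player has an item in $Q_i\cup\{*\}$ with estimated loss at most $10\eta$, so its list has estimated loss at most $10\eta+4\eta+2\kappa\le\xi_\ell$. The epoch is successful.

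\smallskip\noindent\emph{Step 5: success is permanent.} Some epoch is successful with probability at least $1-(1-p/4)^E\ge1-\gamma/4$. All episodes are accurate with probability at least $1-\gamma/4$. Suppose that both events occur and that epoch $\ell$ is successful. Two accurate estimates at the same profile give losses that differ by at most $4\kappa=\xi_{\ell+1}-\xi_\ell$. So nobody ever wakes again, and the lists remain fixed. Their true losses are at most $18\eta$, and Lemma \ref{lem:lists}(b) shows that they form an $\epsilon$-NE. The four exceptional events have total probability at most $\gamma$.

\smallskip\noindent\emph{Step 6: counting stages.} Since $1/\epsilon\le N$, we have
\[
\ln n_0=O(\Lambda\ln N),\qquad k=O(\Lambda^2\epsilon^{-2}\ln N),\qquad\ln(G/q)=O(\Lambda^2\epsilon^{-2}\ln^2N).
\]
Thus $\ln H$ and $\ln(1/p)$ are $O(\Lambda^4\epsilon^{-4}\ln^3N)$, where $\Lambda=O(d\epsilon^{-3}\ln(2/\epsilon))$. There are $E(H+1)$ episodes, each of length $\poly(N)E^2\ln(4nN/\delta)$. Adding the initial phase gives the stated bound.
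\end{proof}

Each player's computation is polynomial in the number of stages. All two-player games have dimension at most $2$. By \cite[Theorem 1.2]{Rub}, the quasi-polynomial dependence on $N$ therefore cannot be made polynomial for a computationally efficient rule, assuming the exponential time hypothesis for PPAD against randomized algorithms.

\section{Lower Bounds and the Dichotomy}\label{sec:lower}

A \emph{centralized learner} knows $\R$ and all $c_i$, chooses every player's action, and sees every player's state and reward. Any independent rule can be simulated by such a learner.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for every nonempty $\R\subseteq[0,1]^n$. Consider the games that satisfy Assumptions \ref{a:ind}--\ref{a:rew} with $|S_i|,|A_i|\le2$, $\tau=1$ and $\alpha=1/2$. Suppose that in each of them a centralized learner outputs an $\epsilon$-NE after $T$ stages, with probability at least $2/3$. Then:
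\begin{enumerate}
\item[(a)] $T\ge2^{\Omega(d')}$, whenever $d'=\fat_{C_0\epsilon}(\R)$ exceeds an absolute constant;
\item[(b)] $T\ge\log_2n$, whenever $\epsilon<1/18$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \cite[Corollary 1.9]{Rub}, there is a constant $\epsilon_0>0$ such that any randomized algorithm needs $2^{\Omega(d')}$ payoff queries to find an $\epsilon_0$-NE of a $d'$-player binary-action game with payoffs in $[0,1]$. Put $C_0=1/(2\epsilon_0)$ and $t=C_0\epsilon$. Let $I$ be a $t$-shattered set of size $d'$, with levels $h_i$.

The projection of $\conv(\R)$ onto $I$ contains the cube $\prod_{i\in I}[h_i-t,h_i+t]$. Otherwise, some linear functional would be larger at a point of the cube than at all $2^{d'}$ shattering vectors. This is impossible for the shattering vector that is high exactly where the functional has positive coefficients.

Now let $f$ be any binary-action game on $I$. Give every player one state, give the players outside $I$ one action, and set $c=0$. Choose $g(a)\in\conv(\R)$, as a fixed function of $f(a)$, so that $g_i(a)=h_i-t+2tf_i(a)$ for $i\in I$. An $\epsilon$-NE of this game is an $\epsilon_0$-NE of $f$. Each stage can be simulated with $d'$ queries to $f$, which proves (a).

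(b) Let $g$ be constant, $S_i=A_i=\{0,1\}$, and $c_i(s_i,a_i)=s_i$. Draw independent uniform bits $a_i^\star$. The next state of player $i$ is $1$ with probability $2/3$ if $a_i=a_i^\star$, and with probability $1/3$ otherwise. All four assumptions hold.

Each state has stationary probability at least $1/3$, so player $i$ loses at least $\frac19\pi_i(1-a_i^\star|0)$ relative to its best policy. An $\epsilon$-NE thus has $\pi_i(a_i^\star|0)>1/2$ for all $i$, and so it determines $a^\star$. The posterior distribution of $a^\star$ is a product, and each stage changes the odds of each bit by a factor of at most $2$. The probability of success is therefore at most $(1+2^{-T})^{-n}\le(1+n2^{-T})^{-1}$. This is below $2/3$ unless $2^T\ge2n$.
\end{proof}

A \emph{preference domain} is a nonempty family $\U$ of functions from an arbitrary outcome set to $[0,1]$. In a \emph{game over $\U$}, each player has a utility $u_i\in\U$, and $g_i(z)=\E[u_i(y)]$ for a common outcome $y$. The law of $y$ has finite support and depends on $z$ in an arbitrary way. Let $d_t(\U)$ be the supremum of the $t$-shattering dimension of the set of vectors $(u_1(y),\dots,u_n(y))$, over all $n$ and all $u_1,\dots,u_n\in\U$. This is the dual fat-shattering dimension of $\U$.

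\begin{corollary}\label{cor:dichotomy}
For every preference domain $\U$, exactly one of the following holds for the games over $\U$ that satisfy Assumptions \ref{a:ind}--\ref{a:rew}.
\begin{enumerate}
\item[(i)] $d_t(\U)<\infty$ for all $t>0$. For all fixed $\epsilon,\gamma,N$, Algorithm \ref{alg:main} reaches an $\epsilon$-NE in $O(\ln n)$ stages. For $\epsilon<1/18$ and $\gamma\le1/3$, this order is optimal even among centralized learners.
\item[(ii)] $d_t(\U)=\infty$ for some $t>0$. For some fixed $\epsilon>0$, every centralized learner needs $2^{\Omega(n)}$ stages, already with one state and two actions per player.
\end{enumerate}
\end{corollary}
\begin{proof}
Case (i) follows from Theorem \ref{thm:main} and Theorem \ref{thm:lower}(b). In case (ii), choose utilities for which all of $[n]$ is $t$-shattered, and apply Theorem \ref{thm:lower}(a) with any fixed $\epsilon\le t/C_0$.
\end{proof}

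Finally, we show that the lower bound has the right dependence on the dimension for the learners to which it applies.

\begin{theorem}\label{thm:pooled}
Under the hypotheses of Theorem \ref{thm:main}, a centralized learner finds an $\epsilon$-NE with probability at least $1-\gamma$ after $N^{O(d\epsilon^{-3}\ln(2/\epsilon))}\ln(4n/\gamma)$ stages.
\end{theorem}

\begin{proof}
For $I\subseteq[n]$, let $\rho^0[z_I]$ be the base profile with $\rho_j^0$ replaced by the point mass at $z_j$ for each $j\in I$. After estimating the kernels, the learner plays $\rho^0$. For $i\notin I$ and $|I|\le m$, the number $\bar g_i(\rho^0[z_I])(z_i)$ is the mean of $g_i$ conditional on $(z_i,z_I)$. There are at most $(nN+1)^{m+1}$ such means, and each conditioning event has probability at least $\beta^{m+1}$. The proof of Lemma \ref{lem:episode} estimates all of them within $\eta$ in $N^{O(m)}\ln(4n/\gamma)$ stages, with failure probability at most $\gamma/2$.

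Consider a list profile $\omega$ with at most $k$ non-default entries. We have $\hat\rho_j(\omega_j)=(1-t_j)\hat\rho_j(*,\dots,*)+t_j\mu_j$ for a distribution $\mu_j$ that the learner knows. Replacing each $\rho_j(\omega_j)$ by $(1-t_j)\rho_j^0+t_j\mu_j$ changes at most $k$ distributions, each by at most $2\zeta$ in $\ell_1$. It therefore changes each $v_i$ by at most $k\zeta\le\eta$. Expand the result as in \eqref{eq:expand} of Appendix B, condition on $|I|\le m$, and insert the estimated means. This gives $v_i(\omega)$ within $3\eta$.

The learner outputs any such profile, with entries among $*$ and the vertices of $\hat X_i$, whose estimated losses are all at most $10\eta$. Its true losses are at most $16\eta$, so it is an $\epsilon$-NE. To see that one exists, apply Lemma \ref{lem:target} with $C=J$, with $Q_i$ the vertex set of $\hat X_i$, and with default lists outside $J$. Players in $J$ have true loss at most $4\eta$. The profile is light, so the others have true loss zero, as in \eqref{eq:outsider}. All estimated losses are therefore at most $10\eta$.
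\end{proof}

For any sequence $\R_n\subseteq[0,1]^n$, Theorems \ref{thm:lower} and \ref{thm:pooled} give an exact threshold. The centralized sample complexity is polynomial in $n$ for all fixed $\epsilon$ and $N$ if and only if $\fat_t(\R_n)=O(\ln n)$ for every $t>0$. In the same way, by Theorems \ref{thm:main} and \ref{thm:lower}, independent learning takes quasi-polynomially many stages if and only if $\fat_t(\R_n)$ is polylogarithmic in $n$ for every $t>0$.

\section{Conclusion}\label{sec:concl}

For classes of games defined by their possible reward vectors, the difficulty of learning a Nash equilibrium is governed by a shattering dimension. When that dimension is bounded, independent learners need only logarithmically many stages in $n$. This is the order that $n$ players would need just to learn their own chains.

The results have limits. The factor in Theorem \ref{thm:main} that does not depend on $n$ is far too large for practical use. Its exponent is quartic in $d$, and we do not know whether a comparably simple rule attains the linear exponent of Theorem \ref{thm:pooled}. The private terms $c_i$ are assumed to be known, and deviations are restricted to stationary policies. Lastly, the classification does not address tractability that comes from how the rewards depend on the actions, as in potential games. For instance, the energy game of \cite{QE}, in which a common price multiplies each household's own demand, can have dimension $n$, so our logarithmic bound does not cover it in general.

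\begin{thebibliography}{99}\small
\bibitem{QE} T. Qin and S. R. Etesami, ``Scalable and independent learning of Nash equilibrium policies in $n$-player stochastic games with unknown independent chains,'' arXiv:2312.01587, 2023.
\bibitem{Rub} A. Rubinstein, ``Settling the complexity of computing approximate two-player Nash equilibria,'' FOCS, 2016; arXiv:1606.04550.
\bibitem{Alt} E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, and D. S. Menasch\'e, ``Constrained cost-coupled stochastic games with independent state processes,'' \emph{Oper. Res. Lett.}, vol. 36, 2008.
\bibitem{Et24} S. R. Etesami, ``Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains,'' \emph{SIAM J. Control Optim.}, vol. 62, 2024.
\bibitem{Et26} S. R. Etesami, ``Fully online decentralized learning in stochastic games with unknown independent chains,'' arXiv:2610.01181, 2026.
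\bibitem{JK} P. Jordan and M. Kamgarpour, ``Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics,'' arXiv:2605.06377, 2026.
\bibitem{KPV} F. Kalogiannis, I. Panageas, and E.-V. Vlatakis-Gkaragkounis, ``Towards convergence to Nash equilibria in two-team zero-sum games,'' ICLR, 2023.
\bibitem{FY} D. P. Foster and H. P. Young, ``Regret testing: Learning to play Nash equilibrium without knowing you have an opponent,'' \emph{Theor. Econ.}, vol. 1, 2006.
\bibitem{GL} F. Germano and G. Lugosi, ``Global Nash convergence of Foster and Young's regret testing,'' \emph{Games Econ. Behav.}, vol. 60, 2007.
\bibitem{You} H. P. Young, ``Learning by trial and error,'' \emph{Games Econ. Behav.}, vol. 65, 2009.
\bibitem{BR} Y. Babichenko and A. Rubinstein, ``Communication complexity of approximate Nash equilibria,'' STOC, 2017.
\bibitem{KM} M. Kearns and Y. Mansour, ``Efficient Nash computation in large population games with bounded influence,'' UAI, 2002.
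\bibitem{GMW} P. W. Goldberg, F. J. Marmolejo-Coss\'io, and Z. S. Wu, ``Logarithmic query complexity for approximate Nash computation in large games,'' arXiv:1610.08906, 2016.
\bibitem{FLP} D. Fudenberg, D. Levine, and W. Pesendorfer, ``When are nonanonymous players negligible?'' \emph{J. Econ. Theory}, vol. 79, 1998.
\bibitem{AS} N. I. Al-Najjar and R. Smorodinsky, ``Pivotal players and the characterization of influence,'' \emph{J. Econ. Theory}, vol. 92, 2000.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, ``Scale-sensitive dimensions, uniform convergence, and learnability,'' \emph{J. ACM}, vol. 44, 1997.
\bibitem{MV} S. Mendelson and R. Vershynin, ``Entropy and the combinatorial dimension,'' \emph{Invent. Math.}, vol. 152, 2003.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta, ``Playing large games using simple strategies,'' EC, 2003.
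\bibitem{BBP} Y. Babichenko, S. Barman, and R. Peretz, ``Simple approximate equilibria in large games,'' EC, 2014.
\bibitem{MGB} H. B. McMahan, G. J. Gordon, and A. Blum, ``Planning in the presence of cost functions controlled by an adversary,'' ICML, 2003.
\bibitem{AADDF} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson, ``Online learning and solving infinite games with an ERM oracle,'' COLT, 2023.
\bibitem{FJS} J. Fan, B. Jiang, and Q. Sun, ``Hoeffding's inequality for general Markov chains and its applications to statistical learning,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\end{thebibliography}

\section*{Appendix A: Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:model}]
Under uniform play, Assumption \ref{a:cov} gives every pair $z_i$ conditional probability at least $\alpha/|A_i|^2\ge N^{-3}$, given the history up to two stages earlier. Let $M_0=\poly(N/\zeta)\ln(4n/\gamma)$ be sufficiently large. By a Chernoff bound and a union bound, every pair of every player is visited $M_0$ times within $O(N^3M_0)$ stages, except with probability $\gamma/8$. Form $\hat P_i$ from the first $M_0$ transitions out of each pair. By Hoeffding's inequality, except with probability $\gamma/8$, every row of every $\hat P_i$ is within $\zeta/(1+N)$ of the true row in $\ell_1$.

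Let $\nu$ and $\hat\nu$ be stationary for $P_i^\pi$ and $\hat P_i^\pi$. As in \cite{QE}, Assumption \ref{a:mix} gives
\[
\|\hat\nu-\nu\|_1\le\|\hat\nu(\hat P_i^\pi-P_i^\pi)\|_1+e^{-1/\tau}\|\hat\nu-\nu\|_1 .
\]
Since $(1-e^{-1/\tau})^{-1}\le1+\tau\le1+N$, we get $\|\hat\nu-\nu\|_1\le\zeta$. The two occupancy measures are the same distance apart, because they use the same policy.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:episode}]
Given the past and the policies, the chains evolve independently. After the wait, each is within $\delta/n$ of its stationary law in total variation. This gives the coupling.

Let $K_j$ be the transition kernel of the pair $z_j$ from one record to the next. Each row of $K_j$ is within $\beta/2$ of $\rho_j$ in $\ell_1$, so it dominates $\rho_j/2$. Thus $K_j$ is the average of independent resampling from $\rho_j$ and another Markov kernel that preserves $\rho_j$. Its norm on the mean-zero functions in $L_2(\rho_j)$ is therefore at most $1/2$. Decomposing $L_2(\bigotimes_j\rho_j)$ into tensor products of constants and mean-zero spaces shows that $\bigotimes_jK_j$ satisfies the same bound, for every $n$.

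For a stationary chain with this norm bound, \cite[Theorem 1]{FJS} states that the average of $M$ values of a $[0,1]$-valued function deviates from its mean by more than $x$ with probability at most $2e^{-2Mx^2/3}$. Take $x=\beta\kappa/4$, and apply this to the indicator of each pair of each player $i$, and to that indicator multiplied by $g_i$. With probability at least $1-\delta$, all of these at most $2nN$ averages are within $x$ of their means. Each ratio is then within $2x/(\beta-x)\le\kappa$ of $\bar g_i(\rho)(z_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix a nonempty $I\subseteq[n]$. Let $\mathcal N$ be a maximal $\eta/2$-separated subset of $\R$ in the $L_2$ norm of the uniform measure on $I$. Since $c_1\eta/2=c_0\epsilon$, the entropy bound gives $\ln|\mathcal N|\le C_1d\ln(4/\eta)\le\eta D$. For independent uniform signs $\sigma_i$, the Cauchy--Schwarz inequality and the maximal inequality for finitely many sub-Gaussian variables yield
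\begin{equation}\label{eq:rad}
\E\sup_{w\in\R}\sum_{i\in I}\sigma_iw_i\ \le\ \frac\eta2|I|+\sqrt{2|I|\ln|\mathcal N|}\ \le\ \eta|I|+D .
\end{equation}
The supremum is unchanged if $\R$ is replaced by $\conv(\R)$.

Now, independently for each $i$, let $\sigma_i$ equal $1$, $-1$ or $0$ with probabilities $\lambda_i/2$, $\lambda_i/2$ and $1-\lambda_i$. In these three cases, draw $z_i$ from $y_i$, from $y_i'$, or from the normalization of $\rho_i-\frac{\lambda_i}2(y_i+y_i')$. Then $z_i$ has law $\rho_i$, and $(\sigma_i,z_i)$ is independent of $z_{-i}$. Hence
\[
\E[\sigma_ig_i(z)]=\frac{\lambda_i}2\la y_i-y_i',\bar g_i(\rho)\ra .
\]
Conditioning on the support of $\sigma$ and using \eqref{eq:rad} gives $\E\sum_i\sigma_ig_i(z)\le\eta\sum_i\lambda_i+D$. Combining the two statements proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lists}]
(a) The true occupancy measure of the uniform policy is at least $N^{-3}$ in every coordinate, so $e_i\ge N^{-3}-\zeta$. Also $\rho_i(\omega_i)\ge\hat\rho_i(\omega_i)-\zeta\mathbf1$. The claim follows because $\theta(N^{-3}-\zeta)-\zeta\ge2\beta-2\zeta\ge\beta$.

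(b) Write $v=v_i(\omega)$, whose entries lie in $[0,2]$. Every entry of the list has value at least $\max_{y\in\hat X_i}\la y,v\ra-\theta-18\eta$. Mixing in $b_i$ and $e_i$ costs at most $4\theta$. By Lemma \ref{lem:model}, passing to the true kernel changes the value of the policy played by at most $\zeta$, and raises the optimal value by at most $\zeta$. A deviation therefore gains at most $5\theta+18\eta+2\zeta\le\epsilon$.

(c) Since $b_i$ maximizes the private term, $\la y_i-b_i,\bar g_i(\rho)\ra\ge22\eta$. Apply Lemma \ref{lem:key} with $y_i'=b_i$ and $\lambda_i=2\theta t_i$ on $I$, and with $\lambda_i=0$ elsewhere. As $22\eta-2\eta=\theta/2$, this gives $\theta^2\sum_{i\in I}t_i\le2D$.

For the last statement, a non-default entry $y$ with loss at most $18\eta$ satisfies $\la y-b_i,v_i(\omega)\ra\ge\theta-18\eta=22\eta$. Let $y_i$ be the average of the non-default entries of $\omega_i$, and use (a).
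\end{proof}

\section*{Appendix B: Proofs of the Lemmas for Theorem \ref{thm:main}}

As in Section \ref{sec:lower}, $\rho^0[z_I]$ denotes the base profile with the players in $I$ frozen at $z_I$. Such profiles need not be feasible, and they are used only in the analysis.

\begin{proof}[Proof of Lemma \ref{lem:junta}]
Let $J$ be the set of players $i$ for which $\osc(\bar g_i(\rho^0[z_I]))>4\eta$ for some $I\not\ni i$ with $|I|\le m$ and some $z_I$.

\emph{The size of $J$.} Let $\phi(v)=\max\{0,\osc(v)-2\eta\}$, which is convex. Draw $z'$ from $\rho^0$, and independently put each player in a set $W$ with probability $1/2$. Apply Lemma \ref{lem:key} to $\rho^0[z'_W]$ as follows. For each $i\notin W$ with $\phi(\bar g_i(\rho^0[z'_W]))>0$, let $\lambda_i=\beta$, and let $y_i,y_i'$ be the point masses at a largest and a smallest entry of that vector. This is allowed because $\rho_i^0\ge\beta\mathbf1$. Let all other $\lambda_i$ be zero. For every realization we obtain
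\begin{equation}\label{eq:restrict}
\sum_{i\notin W}\phi\big(\bar g_i(\rho^0[z'_W])\big)\le\frac{2D}\beta .
\end{equation}
Fix $i\in J$ with witness $(I,z_I)$. The event $\{i\notin W,\ I\subseteq W,\ z'_I=z_I\}$ has probability at least $\frac12(\beta/2)^m$. Conditional on it, the components of $\rho^0[z'_W]$ outside $I\cup\{i\}$ are independent, with means $\rho_j^0$. By multilinearity, the conditional mean of $\bar g_i(\rho^0[z'_W])$ is $\bar g_i(\rho^0[z_I])$. By Jensen's inequality, player $i$ thus contributes at least $\eta(\beta/2)^m$ to the expectation of the left side of \eqref{eq:restrict}. Hence $|J|\le n_0$.

\emph{Expanding a light profile.} Let $\omega$ be light. We have $\hat\rho_j(\omega_j)\ge(1-t_j)\hat\rho_j(*,\dots,*)$. If $t_j>0$, then $2\zeta\le\beta/L\le t_j\beta$, and so
\[
\rho_j(\omega_j)\ge(1-t_j)\rho_j^0-2\zeta\mathbf1\ge(1-2t_j)\rho_j^0 .
\]
If $t_j=0$, then $\rho_j(\omega_j)=\rho_j^0$. In both cases $\rho_j(\omega_j)=(1-t_j')\rho_j^0+t_j'\mu_j$, where $t_j'=\min\{1,2t_j\}$ and $\mu_j$ is a distribution. Put each $j$ in a random set $I$ independently with probability $t_j'$, and draw $z_j$ from $\mu_j$. Then
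\begin{equation}\label{eq:expand}
\bar g_i(\omega)=\E\,\bar g_i(\rho^0[z_I]),\qquad\P(|I|>m)\le\Big(\frac{10e\Lambda}m\Big)^m\le2^{-m}\le\eta .
\end{equation}
For $i\notin J$, convexity of $\osc$ gives $\osc(\bar g_i(\omega))\le4\eta+\eta$. This proves (a).

\emph{Covering.} Suppose that the weight vanishes outside $F$. By \eqref{eq:expand}, $\bar g_i(\omega)$ is within $\eta$ of the convex hull of the vectors $\bar g_i(\rho^0[z_I])$ with $I\subseteq F$ and $|I|\le m$. There are at most $(n_1N+1)^m$ such vectors. Since $2Ne^{-2L_0\eta^2}<1$, Hoeffding's inequality shows that each point of this hull is within $\eta$ of an average of $L_0$ of them. There are at most $G$ such averages, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:target}]
For an item $y$, write $\chi_i(y)=\rho_i(y,\dots,y)$. Consider the finite game in which each $i\in C$ chooses $y_i\in Q_i\cup\{*\}$. Its payoff is the score of $y_i$ under $v_i$, evaluated at the measures $\chi_j(y_j)$ for $j\in C$ and at the fixed occupancy measures of the other players. Take a mixed Nash equilibrium $(\sigma_i)_{i\in C}$ of this game. Let $\rho^\star$ be the profile with $\rho_i^\star=\E_{y\sim\sigma_i}\chi_i(y)$ on $C$. By multilinearity, every item in the support of $\sigma_i$ has the best score in $Q_i\cup\{*\}$ under $v_i(\rho^\star)$.

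Let $t_i=1-\sigma_i(*)$. Each non-default item $y$ in the support satisfies $\la y-b_i,v_i(\rho^\star)\ra\ge\theta$. Averaging Lemma \ref{lem:lists}(a) over $\sigma_i$ and applying Lemma \ref{lem:lists}(c) gives $\sum_{i\in C}t_i\le\Lambda$.

Draw the $L$ entries of each $\omega_i$ independently from $\sigma_i$. By Markov's inequality, there are more than $k=2L\Lambda$ non-default entries with probability at most $1/2$. Let $\tilde\rho_i$ be the average of $\chi_i$ over the entries of $\omega_i$, and let $\tilde\rho$ agree with $\rho^\star$ outside $C$.

We use Hoeffding's argument for $U$-statistics \cite{Hoe}. Shift each player's list cyclically by its own offset, and read off the $L$ profiles formed by the entries in equal positions. For fixed offsets, these profiles are independent and identically distributed. Each coordinate of $\bar g_i(\tilde\rho)$ is the average, over all offsets, of the corresponding sample mean. By convexity, its moment generating function is at most that of a single sample mean. So it deviates from the same coordinate of $\bar g_i(\rho^\star)$ by more than $\eta$ with probability at most $2e^{-2L\eta^2}$.

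Since $2n_0Ne^{-2L\eta^2}<1/2$, some outcome has at most $k$ non-default entries and satisfies $\|v_i(\tilde\rho)-v_i(\rho^\star)\|_\infty\le\eta$ for all $i\in C$. Fix it. We have $\rho_j(\omega_j)=\tilde\rho_j$ for all but at most $k$ players. For those players, both measures are within $\zeta$ of $\hat\rho_j(\omega_j)$ in $\ell_1$. Hence $\|v_i(\omega)-v_i(\rho^\star)\|_\infty\le\eta+k\zeta\le2\eta$, and differences of scores change by at most $4\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jump}]
Condition on the sequence of successive distinct states of the chain. The holding times $T_1,T_2,\dots$ that precede its changes are then independent geometric variables. A geometric mass function is nonincreasing, so $\P(T_l=h)\le1/h$ for all $h\ge1$.

If $Y_{H+1}\ne Y_H$, then $T_1+\dots+T_j=H$ for some $j\le B$, and $T_l\ge H/B$ for some $l\le j$. Fix $j$ and $l$, and condition on the holding times other than $T_l$. The event now requires $T_l$ to take one prescribed value that is at least $H/B$. This has probability at most $B/H$. Summing over the at most $B^2$ pairs $(j,l)$ proves the lemma.
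\end{proof}

\end{document}
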